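\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CF}{\mathrm{CF}}

\title{Simplifying the bias and error comparison for characteristic function and Roll spread estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Roll's model, the half-spread can be estimated from the lag-one autocovariance of price changes or from their empirical characteristic function. Rana, Iyer and Juneja determined exactly when a convex mixture of two such estimates improves on Roll's estimate in both leading bias and leading mean square error. We give a simpler, self-contained proof with the same coefficients and remainders. Multiplying each price change by its two adjacent trade signs produces an i.i.d.\ sequence of pairs. One orthogonal decomposition then replaces the lag-by-lag covariance calculations, and a pointwise Taylor bound replaces the concentration inequalities. The decomposition also gives an explicit lower bound for the denominator of the optimal weight.
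\end{abstract}

\section{Introduction}\label{sec:intro}

When quotes are unavailable, the cost of trading has to be recovered from transaction prices. In the model of \citet{roll1984}, the observed price changes are
\begin{equation}\label{eq:model}
Y_t=c(Q_t-Q_{t-1})+U_t,\qquad t=1,\ldots,n.
\end{equation}
The unknown half-spread is $c>0$. The trade directions $Q_0,Q_1,\ldots$ are fair $\pm1$ signs, the innovations $U_1,U_2,\ldots$ are $N(0,V)$, and all these variables are independent.

Roll's estimator takes the square root of minus a sample autocovariance, and its leading bias is negative. \citet{rij} introduced a characteristic function (CF) estimator whose $n^{-1}$ bias vanishes at a suitable frequency. Their main result, Theorem~4 of that paper, gives a necessary and sufficient condition for a mixture of the two estimators to improve on Roll's in both leading absolute bias and leading mean square error (MSE).

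Their proof, the only one we know of, works directly with the dependent sequence $Y_t$. Most of the work goes into two tasks. The first is to find three long-run covariances, each by conditioning on shared signs at every overlapping lag. The second is to discard the samples on which an estimator is not smooth. This uses Hoeffding's inequality for the cosines, and Bernstein's inequality with moment bounds of every order for the lag-one products.

In this article, we avoid both tasks. The main observation is that the pairs $(-Q_{t-1}Y_t,\,Q_tY_t)$ are i.i.d., and that both estimators are functions of them. In particular, the absolute price changes $|Y_t|$ are i.i.d. Roll's moment then splits into a sum of single-date terms and a remainder orthogonal to every such sum, so all covariances can be read off from one date. For the second task, we use the classical fact that a cubic Taylor approximation to a function of at most quartic growth has a quartic error bound everywhere. No samples need to be discarded.

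Section~\ref{sec:model} introduces the estimators, the pairs and the decomposition. Section~\ref{sec:bias} states the joint expansion, and Section~\ref{sec:mixture} states the main theorem. Section~\ref{sec:conclusion} concludes. Earlier work is discussed in Appendix~\ref{app:literature}, and all proofs are in Appendices~\ref{app:technical} and~\ref{app:main}. They use no result of \citet{rij}.

\section{Model and independent pairs}\label{sec:model}

Throughout, $n\geq2$, $c>0$, $V\geq0$ and $\rho=V/c^2$. By independence in \eqref{eq:model},
\[
\phi(u)=\E\cos(uY_t)=e^{-Vu^2/2}\cos^2(cu).
\]
The sample moments are
\[
\widehat\lambda_R=-\frac1{n-1}\sum_{t=1}^{n-1}Y_tY_{t+1},
\qquad
\widehat\phi(u)=\frac1n\sum_{t=1}^n\cos(uY_t).
\]
Roll's estimator is $\widehat c_R=\sqrt{\max(0,\widehat\lambda_R)}$. For $0<ac<\pi/4$, the CF estimator of \citet{rij} is
\[
\widehat c_{\CF}(a)=\frac1a\arctan\bigl(\widehat d(a)^{1/4}\bigr),
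\qquad
\widehat d(a)=1-\frac{\sqrt{\widehat\phi(2a)}}{\widehat\phi(a)^2}.
\]
This formula applies on \emph{admissible} samples, those with $\widehat\phi(a)>0$ and $0\leq\widehat\phi(2a)\leq\widehat\phi(a)^4$. On other samples, $\widehat c_{\CF}(a)$ may be given any values bounded by a fixed constant, for instance zero.

Now set
\[
\xi_t=-Q_{t-1}Y_t-c,\qquad \zeta_t=Q_tY_t-c.
\]
Since $Q_t^2=1$ and the cosine is even,
\begin{equation}\label{eq:identities}
\begin{aligned}
\cos(uY_t)&=\cos\{u(c+\xi_t)\}=\cos\{u(c+\zeta_t)\},\\
-Y_tY_{t+1}&=(c+\zeta_t)(c+\xi_{t+1}).
\end{aligned}
\end{equation}
Thus both estimators are functions of the unobserved pairs $(\xi_t,\zeta_t)$.

\begin{lemma}\label{lem:pairs}
The pairs $(\xi_t,\zeta_t)$, $t\geq1$, are i.i.d. Each coordinate has the law of $cQ_1+U_1$, and $\E(\xi_t\zeta_t)=c^2$.
\end{lemma}

Appendix~\ref{app:pairs} gives the proof. We measure the errors in the sample moments by
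\[
\ell=\frac{\widehat\lambda_R-c^2}{2c},
\qquad
\varepsilon(u)=\frac{\widehat\phi(u)}{\phi(u)}-1\quad(0<uc<\pi/2).
\]
Multiplying out the second line of \eqref{eq:identities} gives $\ell=\ell_1+\ell_2$, where
\begin{equation}\label{eq:split}
\ell_1=\frac1{2(n-1)}\sum_{t=1}^{n-1}(\zeta_t+\xi_{t+1}),
\qquad
\ell_2=\frac1{2c(n-1)}\sum_{t=1}^{n-1}\zeta_t\xi_{t+1}.
\end{equation}
All these errors have mean zero. To state their second moments, put
\[
L_R=V^2+4Vc^2+5c^4,
\qquad
\Gamma(u,u')=\frac{\phi(u-u')+\phi(u+u')}{2\phi(u)\phi(u')}-1.
\]

\begin{lemma}\label{lem:moments}
The term $\ell_2$ is orthogonal in $L^2$ to $\ell_1$ and to every $\varepsilon(u)$. Moreover,
\begin{gather}
\E\ell_2^2=\frac{(V+c^2)^2}{4c^2(n-1)},
\qquad
\E\ell^2=\frac{L_R}{4c^2(n-1)}-\frac{c^2}{2(n-1)^2},\label{eq:ll}\\
n\E\{\varepsilon(u)\varepsilon(u')\}=\Gamma(u,u'),\label{eq:ee}\\
n\E\{\ell\,\varepsilon(u)\}=-\tan(cu)\{Vu+c\tan(cu)\}.\label{eq:le}
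\end{gather}
\end{lemma}

These identities are exact for every $n\geq2$. They are proved in Appendix~\ref{app:moments}.

\section{Joint expansion and a bias-neutral frequency}\label{sec:bias}

In this section, we pass from the sample moments to the estimators.

\subsection{The joint expansion}

For a frequency $a$, write $z=ac\in(0,\pi/4)$, $\tau=\tan z$ and $\Gamma_{kl}=\Gamma(ka,la)$. Set
\[
\begin{aligned}
\kappa&=\frac{1-\tau^2}{4a\tau^3},&
B_0&=-3\Gamma_{11}+\Gamma_{12}+\tfrac18\Gamma_{22},\\
\mu&=\frac{(3+5\tau^2)(1-\tau^2)}{8\tau^4},\qquad&
K_0&=4\Gamma_{11}-2\Gamma_{12}+\tfrac14\Gamma_{22}.
\end{aligned}
\]
The coefficients in the expansion are
\begin{equation}\label{eq:coefficients}
\begin{aligned}
b(a;c,V)&=\kappa(B_0-\mu K_0),\qquad&
\sigma_{\CF}^2(a;c,V)&=\kappa^2K_0,\\
B_R&=-\frac{L_R}{8c^3},&
H(z)&=\frac{\tan2z+2\tan z}{4z}.
\end{aligned}
\end{equation}
They equal the coefficients of the same names in \citet{rij}. In the notation of that paper, $d=\tau^4$, $r=1-d$, $B=rB_0$, $K=r^2K_0$, and $H(z)=\tau(2-\tau^2)/\{2z(1-\tau^2)\}$.

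Given frequencies $a_1,\ldots,a_J$, let $\widehat c_{(0)}=\widehat c_R$ and $\widehat c_{(j)}=\widehat c_{\CF}(a_j)$. Put $b_0=B_R$ and $b_j=b(a_j;c,V)$, and let $\kappa_j$ be the value of $\kappa$ at $a_j$. Define a symmetric matrix $\Sigma$ by setting, for $1\leq i,j\leq J$,
\[
\begin{gathered}
\Sigma_{00}=\frac{L_R}{4c^2},\qquad \Sigma_{0j}=\frac V2+c^2H(a_jc),\\
\Sigma_{ij}=\kappa_i\kappa_j\bigl\{4\Gamma(a_i,a_j)-\Gamma(a_i,2a_j)-\Gamma(2a_i,a_j)+\tfrac14\Gamma(2a_i,2a_j)\bigr\}.
\end{gathered}
\]
In particular, $\Sigma_{jj}=\sigma_{\CF}^2(a_j;c,V)$. The following is Theorem~1 of \citet{rij}.

\begin{theorem}\label{thm:joint}
Suppose $0<a_jc<\pi/4$ for $1\leq j\leq J$. For $0\leq i,j\leq J$,
\begin{equation}\label{eq:joint}
\begin{aligned}
\E\widehat c_{(j)}-c&=b_j/n+O(n^{-2}),\\
\E\{(\widehat c_{(i)}-c)(\widehat c_{(j)}-c)\}&=\Sigma_{ij}/n+O(n^{-2}),
\end{aligned}
\end{equation}
uniformly on compact sets of such parameters and frequencies. In addition, $\sqrt n\,(\widehat c_{(j)}-c)_{j=0}^J\Rightarrow N(0,\Sigma)$.
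\end{theorem}

Appendix~\ref{app:joint} gives the proof. The main theorem needs only \eqref{eq:joint} with $J=1$.

\subsection{Locating a bias-neutral frequency}

The main theorem assumes a frequency at which $b$ vanishes. Proposition~2 of \citet{rij} shows that one exists, using a small-frequency expansion with moments of $Y_t$ up to order eight. An evaluation at $ac=\pi/6$ can replace that expansion, and it gives a narrower bracket.

\begin{proposition}\label{prop:root}
For every $c>0$ and $V\geq0$, some $a_*$ with $\pi/6<a_*c<\pi/4$ satisfies $b(a_*;c,V)=0$.
\end{proposition}

This is proved in Appendix~\ref{app:root}. It serves only to show that the hypothesis below can be met.

\section{The weighted mixture with Roll}\label{sec:mixture}

We now state the main theorem of \citet{rij}. The one addition is the explicit bound in \eqref{eq:GD}, where the original statement has $D_*>0$.

\begin{theorem}\label{thm:main}
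Let $a_*$ be any frequency with $0<a_*c<\pi/4$ and $b(a_*;c,V)=0$. Put
\[
R=\frac{L_R}{4c^4},\qquad
C=\frac{\sigma_{\CF}^2(a_*;c,V)}{c^2},\qquad
G=\lim_{n\to\infty}\frac{n\Cov\{\widehat c_R,\widehat c_{\CF}(a_*)\}}{c^2},
\]
and $D_*=C+R-2G$. The limit exists, and
\begin{equation}\label{eq:GD}
G=\frac\rho2+H(a_*c),\qquad D_*\geq\frac{(1+\rho)^2}4>0.
\end{equation}
Uniformly in $0\leq w\leq1$, the mixture $\widehat c_w=(1-w)\widehat c_R+w\widehat c_{\CF}(a_*)$ satisfies
\begin{equation}\label{eq:mixture}
\begin{aligned}
\E\widehat c_w-c&=\frac{(1-w)B_R}n+O(n^{-2}),\\
\frac{n\E(\widehat c_w-c)^2}{c^2}&=R-2w(R-G)+w^2D_*+O(n^{-1}).
\end{aligned}
\end{equation}
A weight $w\in(0,1]$ makes both the leading absolute bias and the leading MSE strictly smaller than Roll's exactly when $w<2(R-G)/D_*$. Such a weight exists if and only if $R>G$. Over $[0,1]$, the leading MSE, which is also the leading variance, is smallest at
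\[
w_*=\min\{1,\max\{0,(R-G)/D_*\}\}.
\]
When $0<w_*<1$, this weight multiplies Roll's leading MSE by $1-(R-G)^2/(RD_*)$ and Roll's leading absolute bias by $1-w_*$.
\end{theorem}

Appendix~\ref{app:mixture} gives the proof. The bound on $D_*$ is the contribution of $\ell_2$ in \eqref{eq:split}, the part of Roll's error that no linear combination of cosine averages can cancel.

\section{Conclusion}\label{sec:conclusion}

The comparison between the mixture and Roll's estimator follows from a change of signs, an orthogonal decomposition and a Taylor bound. The change of signs relies on independent fair trade directions and symmetric innovations, so it does not cover extended Roll models with unbalanced or persistent order flow. We have not revisited the boundary limits, moment weighting or pilot procedures of \citet{rij}, which are separate from the mixture theorem.

\appendix

\section{Literature review}\label{app:literature}

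\citet{roll1984} introduces the model and the autocovariance estimator. \citet{harris1990} studies its sampling properties, including the downward bias caused by the square root.

\citet{cly2017} identify the spread through characteristic functions. \citet{clsy2019} construct estimators on this basis and prove their asymptotic normality.

\citet{batesgranger1969} find the variance-minimizing combination of two forecasts. \citet{lavancierrochet2016} develop such weighting for general estimators. The formula for $w_*$ is an instance of it.

\citet{rij} is the closest work. The CF estimator used here, its coefficients, the statements of Theorems~\ref{thm:joint} and~\ref{thm:main}, and the existence of a bias-neutral frequency are theirs. We keep their count of third and fourth moments, their use of the chain rule, their final quadratic minimization, and their sign-change argument for the root. The table lists the steps that change, with references to their appendices.

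\begin{center}\small
\begin{tabular}{@{}p{0.24\textwidth}p{0.38\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & \citet{rij} & Here\\
\midrule
Cosine covariance & Conditioning on a shared sign (B.3) & An i.i.d.\ average\\
Roll variance & Autocovariances of products at lags $0,1,2$ (F.2) & Pythagoras in \eqref{eq:split}\\
Cross covariance & Conditioning at each overlap (D.1) & One logarithmic derivative\\
CF remainder & Hoeffding's inequality on residue classes (B.1) & The pointwise bound \eqref{eq:global}\\
Roll remainder & Moments of all orders and Bernstein's inequality (E.3, F.5) & The same bound\\
$D_*>0$ & Stated without a separate proof & Pythagoras in \eqref{eq:split}\\
\bottomrule
\end{tabular}
\end{center}

The general tools are classical. Passing to products of neighboring signs is the usual change of variables for the Ising chain. The splitting \eqref{eq:split} is a decomposition in the sense of \citet{hoeffding1948}. Lemma~\ref{lem:taylor} is a version of the delta method for moments; see \citet[Section~27.7]{cramer1946} for bounded functions and \citet{oehlert1992} for polynomial growth. Our contribution is the representation of both estimators through the pairs of Lemma~\ref{lem:pairs}, and the shorter proof built on it.

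\section{Technical lemmas}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}

\begin{proof}
Put $S_t=-Q_{t-1}Q_t$ and $W_t=Q_tU_t$. Condition on all signs and innovations before date $t$. Then $S_t$ is a fair sign, and by symmetry of $U_t$, the variable $W_t$ is $N(0,V)$ and independent of $S_t$. This conditional law does not depend on the past, so the pairs $(S_t,W_t)$ are i.i.d. From \eqref{eq:model},
\[
\xi_t=cS_t+S_tW_t,\qquad \zeta_t=cS_t+W_t.
\]
By symmetry again, $S_tW_t$ is $N(0,V)$ and independent of $S_t$. This gives the marginal laws. Finally, $\E(\xi_t\zeta_t)=c^2+V\E S_t=c^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

\begin{proof}
The product $\zeta_t\xi_{t+1}$ is orthogonal to any square integrable function of the pairs that omits date $t$ or date $t+1$. Indeed, the factor at the omitted date is centered and independent of the other factors. Hence the summands of $\ell_2$ are orthogonal to one another, to $\ell_1$, and by \eqref{eq:identities} to each $\varepsilon(u)$.

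By Lemma~\ref{lem:pairs}, $\E\xi_t^2=\E\zeta_t^2=V+c^2$, and exactly $n-2$ dates contribute both coordinates to $\ell_1$. Therefore
\[
\E\ell_2^2=\frac{(V+c^2)^2}{4c^2(n-1)},\qquad
\E\ell_1^2=\frac{2(n-1)(V+c^2)+2(n-2)c^2}{4(n-1)^2}.
\]
Adding these gives \eqref{eq:ll}, since $(V+c^2)^2+2c^2(V+2c^2)=L_R$.

The $\varepsilon(u)$ are averages over i.i.d.\ pairs. Thus \eqref{eq:ee} follows from $2\cos x\cos y=\cos(x-y)+\cos(x+y)$.

For \eqref{eq:le}, note that $\zeta_t$ is symmetric with characteristic function $g(u)=e^{-Vu^2/2}\cos(cu)$, and that $\phi(u)=\cos(cu)g(u)$. By \eqref{eq:identities},
\[
\frac{\E\{\zeta_t\cos(uY_t)\}}{\phi(u)}
=\frac{-\sin(cu)\,\E\{\zeta_t\sin(u\zeta_t)\}}{\cos(cu)g(u)}
=\tan(cu)\frac{g'(u)}{g(u)}.
\]
The left side is $n\E\{\zeta_t\varepsilon(u)\}$, and the same calculation applies to $\xi_t$. Since $\ell_1$ is an average of such variables, this is also the value of $n\E\{\ell_1\varepsilon(u)\}=n\E\{\ell\,\varepsilon(u)\}$. Now substitute $g'(u)/g(u)=-Vu-c\tan(cu)$.
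\end{proof}

\subsection{A global Taylor bound}\label{app:taylor}

\begin{lemma}\label{lem:taylor}
Let $\Delta=n^{-1}\sum_{t=1}^nX_t$, where each $X_t\in\mathbb R^k$ is centered, satisfies $\E\|X_t\|^4\leq M$, and is independent of $(X_s:|s-t|\geq2)$. Let $F$ be $C^4$ on the ball $\|x\|\leq\delta$, with partial derivatives of orders $0$ to $4$ bounded by $M$. Suppose a random variable $T$ equals $F(\Delta)$ when $\|\Delta\|\leq\delta$, and always satisfies $|T|\leq M(1+\|\Delta\|^4)$. Then
\[
\E T=F(0)+\tfrac12\E\{\Delta^{\mathsf T}\nabla^2F(0)\Delta\}+O(n^{-2}),
\]
with a constant depending only on $k$, $M$ and $\delta>0$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the cubic Taylor polynomial of $F$ at zero. For some $M'=M'(k,M,\delta)$, every sample satisfies
\begin{equation}\label{eq:global}
|T-\Pi(\Delta)|\leq M'\|\Delta\|^4.
\end{equation}
For $\|\Delta\|\leq\delta$, this is Taylor's theorem. For $\|\Delta\|>\delta$, each of $|T|$ and $|\Pi(\Delta)|$ is at most a constant times $\|\Delta\|^4$.

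Expand a product of three or four coordinates of $\Delta$ as a sum over dates. A term has mean zero unless each of its dates is within distance one of another. Three such dates form one cluster, and four form at most two. So there are $O(n)$ surviving triples and $O(n^2)$ surviving quadruples, each with bounded expectation by H\"older's inequality. After division by $n^3$ or $n^4$, all third and fourth moments of $\Delta$ are $O(n^{-2})$. Take expectations in \eqref{eq:global} and use $\E\Delta=0$.
\end{proof}

\section{Proofs of the expansion and the mixture theorem}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

\begin{proof}
Take $\Delta=(\ell,\varepsilon(a_1),\varepsilon(2a_1),\ldots,\varepsilon(a_J),\varepsilon(2a_J))^{\mathsf T}$. It equals $n^{-1}\sum_{t=1}^nX_t$, where the first coordinate of $X_t$ is
\[
\frac n{n-1}\cdot\frac{-Y_tY_{t+1}-c^2}{2c}\quad\text{for }t<n,
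\qquad 0\quad\text{for }t=n,
\]
and the other coordinates have the form $\cos(uY_t)/\phi(u)-1$. These vectors are centered and have bounded fourth moments. By \eqref{eq:identities}, $X_t$ depends only on the pairs at dates $t$ and $t+1$. So $\Delta$ is as in Lemma~\ref{lem:taylor}.

We next expand the estimators near $\Delta=0$. For Roll's estimator,
\begin{equation}\label{eq:rolltaylor}
\widehat c_R-c=\sqrt{c^2+2c\ell}-c=\ell-\frac{\ell^2}{2c}+O(\|\Delta\|^3).
\end{equation}
For the CF estimator at $a=a_j$, put $p=\varepsilon(a)$, $q=\varepsilon(2a)$, $d=\tau^4\in(0,1)$ and $r=1-d$. We have $\sqrt{\phi(2a)}/\phi(a)^2=\cos2z/\cos^4z=r$, and hence
\[
\begin{aligned}
\widehat d(a)&=1-r(1+q)^{1/2}(1+p)^{-2}\\
&=d+r(2p-q/2)+r(-3p^2+pq+q^2/8)+O(\|\Delta\|^3).
\end{aligned}
\]
In particular, the sample is admissible when $\Delta$ is small. The function $h(x)=a^{-1}\arctan(x^{1/4})$ satisfies $h(d)=c$ and
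\[
h'(d)=\frac1{4ad^{3/4}(1+\sqrt d)}=\frac\kappa r,\qquad
\frac{h''(d)}{h'(d)}=-\frac{3+5\sqrt d}{4d(1+\sqrt d)}=-\frac{2\mu}r.
\]
Writing $\psi_j=\kappa(2p-q/2)$ for the linear term, we obtain
\begin{equation}\label{eq:cftaylor}
\widehat c_{(j)}-c=\psi_j+\kappa\{-3p^2+pq+q^2/8-\mu(2p-q/2)^2\}+O(\|\Delta\|^3).
\end{equation}
Let $\psi_0=\ell$ be the linear term in \eqref{eq:rolltaylor}.

Each error $\widehat c_{(j)}-c$ is thus a smooth function of $\Delta$ on a small ball. On all samples, the CF errors are bounded and $|\widehat c_R-c|\leq|\widehat\lambda_R-c^2|/c=2|\ell|$. Lemma~\ref{lem:taylor} therefore applies to each error and to each product of two errors. On a compact set of parameters and frequencies, the quantities $c$, $a$, $d$, $r$, $\phi(a)$ and $\phi(2a)$ stay away from zero. One choice of $\delta$ and $M$ then serves for the whole set, which makes the remainders uniform.

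By \eqref{eq:ll}, the quadratic term in \eqref{eq:rolltaylor} has mean $B_R/n+O(n^{-2})$. By \eqref{eq:ee}, the one in \eqref{eq:cftaylor} has mean $\kappa(B_0-\mu K_0)/n$. This proves the first line of \eqref{eq:joint}.

The quadratic term of a product of two errors is $\psi_i\psi_j$. So the second line of \eqref{eq:joint} follows from
\begin{equation}\label{eq:linear}
\E(\psi_i\psi_j)=\Sigma_{ij}/n+O(n^{-2}).
\end{equation}
For $i=j=0$ this is \eqref{eq:ll}, and for $i,j\geq1$ it is \eqref{eq:ee}. In the remaining case, \eqref{eq:le} gives
\[
\begin{aligned}
n\E(\psi_0\psi_j)
&=\kappa\bigl\{\tfrac12\tan2z\,(2Va+c\tan2z)-2\tau(Va+c\tau)\bigr\}\\
&=\kappa(\tan2z-2\tau)\bigl\{Va+\tfrac c2(\tan2z+2\tau)\bigr\}
=\frac V2+c^2H(z),
\end{aligned}
\]
because $\tan2z-2\tau=2\tau^3/(1-\tau^2)=1/(2a\kappa)$. This proves \eqref{eq:joint}.

Only the normal limit, which Theorem~\ref{thm:main} does not use, needs an outside result. By \citet{hoeffdingrobbins1948}, if $(Z_t)$ is a centered, strictly stationary, $m$-dependent real sequence with $\E|Z_1|^3<\infty$, then $n^{-1/2}\sum_{t\leq n}Z_t$ converges in law to the centered normal with variance $\lim_n n^{-1}\Var\sum_{t\leq n}Z_t$. Since $\E\|\Delta\|^2=O(n^{-1})$, we have $\widehat c_{(j)}-c=\psi_j+O_p(n^{-1})$. Averaging the cosines over the first $n-1$ dates changes each $\psi_j$ by a uniformly bounded multiple of $n^{-1}$. Every linear combination of the $\psi_j$ then becomes an average of such a sequence, with $m=1$. The Cram\'er--Wold device and \eqref{eq:linear} give the limit.
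\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mixture}

\begin{proof}
Use \eqref{eq:joint} with $J=1$ and $a_1=a_*$, so that $b_1=0$, $\Sigma_{00}=c^2R$ and $\Sigma_{11}=c^2C$. A product of two biases is $O(n^{-2})$, so covariances and second moments about $c$ agree to that order. Hence $G=\Sigma_{01}/c^2=\rho/2+H(a_*c)$, and the leading variance of $\widehat c_w$ is its leading MSE. Expanding the mixture gives \eqref{eq:mixture}, with MSE coefficient
\[
m(w)=(1-w)^2R+2w(1-w)G+w^2C=R+w\{wD_*-2(R-G)\}.
\]

By Lemma~\ref{lem:moments}, $\psi_0-\psi_1=(\ell_1-\psi_1)+\ell_2$ is an orthogonal sum. Thus \eqref{eq:linear} and \eqref{eq:ll} give
\[
c^2D_*=\lim_n n\E(\psi_0-\psi_1)^2\geq\lim_n n\E\ell_2^2=\frac{(V+c^2)^2}{4c^2},
\]
which completes \eqref{eq:GD}.

Since $B_R\neq0$, every $w\in(0,1]$ strictly lowers the leading absolute bias. For such $w$, we have $m(w)<R$ exactly when $w<2(R-G)/D_*$. This has a solution in $(0,1]$ exactly when $R>G$. Finally,
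\[
m(w)=R-\frac{(R-G)^2}{D_*}+D_*\Bigl(w-\frac{R-G}{D_*}\Bigr)^2.
\]
This gives $w_*$ and the MSE ratio. The bias ratio is read from \eqref{eq:mixture}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:root}}\label{app:root}

\begin{proof}
Since $\kappa>0$, it suffices to find a sign change of the continuous function
\[
b/\kappa=-(3+4\mu)\Gamma_{11}+(1+2\mu)\Gamma_{12}+\tfrac18(1-2\mu)\Gamma_{22}.
\]
As $ac\uparrow\pi/4$, both $\mu$ and $\phi(2a)$ tend to zero, while $\Gamma_{11}$ stays bounded. Because $\phi\geq0$, we have $\Gamma_{12}\geq-1$ and $\Gamma_{22}\geq\frac12\phi(2a)^{-2}-1$. So $b/\kappa\to+\infty$.

At $ac=\pi/6$, put $s=e^{Va^2}\geq1$. Then $\mu=7/2$, and the values of $\phi$ at $a,2a,3a,4a$ are $\frac34s^{-1/2}$, $\frac14s^{-2}$, $0$, $\frac14s^{-8}$. Hence $b/\kappa$ equals
\[
f(s)=-17\Bigl(\frac{8s+2s^{-1}}9-1\Bigr)+8(2s^2-1)-\frac34(8s^4+2s^{-4}-1).
\]
We have $f(1)=-23/36$, $f'(1)=8/3$, and $f''(s)\leq32-72s^2\leq-40$ for $s\geq1$. Therefore
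\[
f(s)\leq-\frac{23}{36}+\frac83(s-1)-20(s-1)^2\leq-\frac{23}{36}+\frac4{45}<0.
\]
By continuity, $b$ vanishes at some $a_*$ with $\pi/6<a_*c<\pi/4$.
\end{proof}

\end{document}
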